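# Exact limits on the asymptotic mean square error of noisy optimization with three derivatives

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the minimization of a strongly convex function on $\mathbb R^N$, with bounded second and third derivatives, from measurements with Gaussian noise. The asymptotic mean square error (AMSE) of random directions stochastic approximation (RDSA) is a squared bias plus a variance. Measuring the third derivative in the Euclidean norm, we find in every dimension exactly which coefficients of these two terms a sequential procedure can guarantee uniformly in the objective. A Newton scheme with spherical perturbations attains every optimal pair when the measurement budget is known. For the same bound, the AMSE formulas of the Newton algorithms 2RDSA and 2SPSA call for at least $27/16$ and $9/4$ times as many measurements. An unknown budget multiplies the number of measurements needed by a factor between $1+c$ and $1.0893\ldots$, where $c>0$ is an absolute constant. For procedures whose perturbation sizes are set in advance, this factor tends to $1.0893\ldots$ as $N\to\infty$.

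## 1 Introduction

Tuning a simulated network, queue or production line usually means minimizing a cost that can only be measured with noise. The problem is to

$$\text{find } x^*=\arg\min_{x\in\mathbb R^N}f(x)\quad\text{from}\quad Y_j=f(X_j)+\xi_j,\quad j=1,\dots,n,\tag{1}$$

where each point $X_j$ may depend on the earlier measurements.

The scheme of Kiefer and Wolfowitz [2] estimates the gradient one coordinate at a time. RDSA [3] and simultaneous perturbation stochastic approximation (SPSA) [4] use two measurements along one random direction. In [5], Spall introduced a Newton version, 2SPSA, with four measurements per iteration. In [1], Prashanth, Bhatnagar, Fu and Marcus introduced 2RDSA, which takes three. With slightly asymmetric Bernoulli perturbations, it matches the AMSE of 2SPSA with about $3/4$ of the measurements. We ask how far this factor can be lowered by any procedure.

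The comparison in [1] writes the AMSE as a squared bias, driven by the third derivative, plus a variance, driven by the noise. We study guarantees of the same shape:

$$n^{2/3}\,\mathbb E\|\hat x_n-x^*\|^2\le a\,\|H^{-1}\|_{\rm op}^2\,L(f)^2+b\,\sigma^2\operatorname{tr}(H^{-2})+o(1).\tag{2}$$

Here $H=\nabla^2f(x^*)$, $L(f)$ is the supremum of the Euclidean norm of $\nabla^3f$, and $\sigma^2$ is the noise variance. The remainder must be uniform in $f$ (see Section 2.1). The *index* of a pair $a,b>0$ is

$$\rho(a,b)=\frac bN\sqrt{12(N+2)\,a}.$$

The index is proportional to the number of measurements spent: a procedure that uses only a fraction $1/\rho$ of its budget has $a$ and $b$ multiplied by $\rho^{2/3}$, and its index by $\rho$.

The rate $n^{-2/3}$ was shown to be optimal in [6]. Its dependence on $N$ was determined in [8] for Hessians that are Lipschitz in the Frobenius norm, and in [7], [9] for the operator norm. In [10], the dependence on the spectrum of $H$ was found. These lower bounds hold up to constant factors, so they cannot resolve a ratio such as $3/4$. The closest exact result that we know is in [11]. It shows that central differences are minimax for estimating a derivative in one dimension, among linear estimators with fixed design points. For nonlinear estimators, [11] leaves a constant gap, which grows polynomially with the dimension.

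Our contributions follow, and Table 1 collects the resulting indices. Throughout, the noise is Gaussian and $f$ is strongly convex with a bounded Hessian.

**Exact frontier.** For every $N$, the guarantee (2) is attainable if and only if $\rho(a,b)\ge1$. The lower bound covers adaptive measurement points and nonlinear outputs.

**Comparison with 2RDSA and 2SPSA.** For guarantees of the form (2), the factor $3/4$ can be lowered to $\frac49\sqrt{3N^2/((3N-2)(N+2))}$ and no further.

**Unknown budget.** Stochastic approximation recursions run without knowing $n$. No such procedure reaches index $1$, and the gap is bounded below uniformly in $N$. Index $1.0893\ldots$ is attainable. As $N\to\infty$, it is optimal among procedures with preset perturbation sizes.

**Table 1.** Indices, rounded. The first three rows are computed from the AMSE (Section 2.4).

| Scheme | $N=1$ | $N=2$ | $N=10$ | $N\to\infty$ |
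|---|---|---|---|---|
| 2SPSA | 2.25 | 2.60 | 2.38 | 2.25 |
| 2RDSA, uniform | 3.04 | 2.43 | 1.86 | 1.69 |
| 2RDSA, Bernoulli with vanishing asymmetry | 1.69 | 1.95 | 1.79 | 1.69 |
| Section 3.1, unknown budget | 1.09 | 1.09 | 1.09 | 1.09 |
| Section 2.2, known budget (optimal) | 1 | 1 | 1 | 1 |

Several ingredients are borrowed. The Euler spline is Kolmogorov's extremal function [13], and its link with central differences goes back to Stechkin [14]. Matching a linear method with a nearly Gaussian prior on a hardest subfamily follows [15], [16], and we use the van Trees inequality [17]. Linear functions with a radial cutoff are the hard instances in [9]. A pilot stage followed by a Newton step, and a sharp bias bound for spherical sampling in a related norm, appear in [8]. The main new step is Lemma 3: a radial lift of the Euler spline is exactly extremal in every dimension.

Section 2 treats a known budget and Section 3 an unknown one. Section 4 concludes, and the Appendix contains two of the proofs.

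## 2 Procedures with a known budget

### 2.1 Setting

Unmarked norms of vectors, matrices and tensors are Euclidean, that is, the root of the sum of the squared entries. Fix $N\ge1$, $0<\mu<M$ and $R,\sigma>0$. Our assumptions are as follows.

**(A1)** $\nabla^2f$ is Lipschitz, and $L(f):=\operatorname{ess\,sup}_x\|\nabla^3f(x)\|\le\bar L$.

**(A2)** $\mu I\preceq\nabla^2f(x)\preceq MI$ for all $x$, and $\|x^*\|\le R$.

**(A3)** The $\xi_j$ are i.i.d. $\mathcal N(0,\sigma^2)$.

Let $\mathcal F_{\bar L}$ be the class of functions satisfying (A1) and (A2). A *procedure* chooses each $X_j$, and finally $\hat x_n$, as a measurable function of an independent random seed and the earlier measurements. It may depend on $n$ and on all the constants above.

A sequence of procedures, one for each budget $n$, *guarantees* $(a,b)$ on $\mathcal F_{\bar L}$ if (2) holds with a remainder that is uniform over $\mathcal F_{\bar L}$. The pair $(a,b)$ is *attainable* if, for every $\bar L$, some sequence guarantees it.

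Some uniformity is needed for a lower bound. For one fixed $f\in C^3$, extrapolation over two perturbation sizes cancels the leading bias.

### 2.2 Gradient estimate and Newton scheme

Let $u$ be uniform on the unit sphere, and let $y^\pm$ be measurements at $z\pm ru$. We use the spherical estimate of [3],

$$\widehat\nabla_rf(z)=N\,\frac{y^+-y^-}{2r}\,u.$$

For $\vartheta\in\mathbb R^N$, define the tensor $S(\vartheta)_{ijl}=\vartheta_i\delta_{jl}+\vartheta_j\delta_{il}+\vartheta_l\delta_{ij}$. Expanding the square gives

$$\|S(\vartheta)\|^2=3(N+2)\|\vartheta\|^2.\tag{3}$$

**Lemma 1 (Bias in the gradient estimate).** Under (A1) and (A3),

$$\big\|\mathbb E\widehat\nabla_rf(z)-\nabla f(z)\big\|\le\frac{L(f)\,r^2}{\sqrt{12(N+2)}}.$$

*Proof.* By the divergence theorem, $\mathbb E\widehat\nabla_rf(z)=\mathbb E\nabla f(z+rU)$, where $U$ is uniform in the unit ball. Fix a unit vector $\vartheta$ and let $g=\langle\vartheta,\nabla f\rangle$. By (3), almost everywhere,

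$$|\Delta g|=\tfrac13|\langle\nabla^3f,S(\vartheta)\rangle|\le\Lambda:=L(f)\sqrt{(N+2)/3}.$$

Hence both functions $\Lambda\|x-z\|^2/(2N)\pm g(x)$ are subharmonic. Since $\mathbb E\|U\|^2=N/(N+2)$, the mean value inequality gives $|\mathbb Eg(z+rU)-g(z)|\le\Lambda r^2/(2(N+2))$. ∎

**Pilot.** A pilot of size $m$ uses finite differences of width $m^{-1/6}$, each averaged over $m$ repetitions. Starting at $0$, it takes $\lceil(M/\mu)\ln(2m)\rceil$ gradient steps with step-size $1/M$, using coordinate central differences, and ends at a point $z$. It then estimates $\nabla^2f(z)$ by central second differences. Let $\widehat H$ be the Euclidean projection of this estimate onto the symmetric matrices that dominate $\mu I$. The pilot takes $O(m\log(2m))$ measurements and uses no other data.

**Iterations.** Iteration $k$ takes the output $(z_k,\widehat H_k)$ of the latest pilot and a deterministic radius $r_k$. From a fresh direction and two measurements, it forms

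$$\zeta_k=z_k-\widehat H_k^{-1}\widehat\nabla_{r_k}f(z_k).$$

After $K$ iterations the output is $\sum_{k\le K}w_k\zeta_k$, where $w_k=w(k/K)/\sum_{i\le K}w(i/K)$ for a weight function $w$.

**Lemma 2 (Error of the scheme).** Assume (A1)–(A3). Let $h>0$ and $t_0\in[0,1)$. Let $s>0$ and $w\ge0$ be continuous on $[t_0,1]$, with $w=0$ below $t_0$ and $\int_0^1w=1$. Suppose that $n$ measurements complete $K=n/2-o(n)$ iterations. Suppose also that each iteration with $t_0K\le k\le K$ has

$$r_k^2=h^2(2K)^{-1/3}s(k/K)$$

and a pilot of size at least a fixed multiple of $n^{4/5}$. Put $B=\int_{t_0}^1ws$ and $V=\int_{t_0}^1w^2/s$. Then, on every $\mathcal F_{\bar L}$, the scheme guarantees

$$a=\frac{h^4B^2}{12(N+2)},\qquad b=\frac{NV}{h^2},$$

a pair of index $BV$.

*Proof.* See Appendix A. ∎

When $n$ is known, we run one pilot of size $\lceil n^{4/5}\rceil$ and take $s=w=1$. As $h$ varies, this gives every pair of index $1$.

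### 2.3 Main results

Let $\phi$ be the cubic Euler spline,

$$\phi(r)=\tfrac12(3r-r^3)\ \text{ on }[-1,1],\qquad\phi(r+2)=-\phi(r).$$

It is $C^2$, and $|\phi'''|=3$ away from the odd integers. Also $|\phi|\le1$, with equality exactly at the odd integers. For $\vartheta,y\in\mathbb R^N$, put

$$E_\vartheta(y)=\langle\vartheta,y\rangle\,p(\|y\|),\qquad p(r)=\phi(r)/r,\quad p(0)=\tfrac32.$$

**Lemma 3 (Lifted Euler spline).** The function $E_\vartheta$ has bounded gradient and a bounded, Lipschitz Hessian. Moreover,

$$\nabla E_\vartheta(0)=\tfrac32\vartheta,\qquad\|\nabla_\vartheta E_\vartheta(y)\|=|\phi(\|y\|)|,\qquad L(E_\vartheta)^2=3(N+2)\|\vartheta\|^2.$$

*Proof.* In the unit ball, $E_\vartheta$ is the cubic $\langle\vartheta,y\rangle(3-\|y\|^2)/2$, whose third derivative is $-S(\vartheta)$. Outside, it equals $\langle\vartheta,y/\|y\|\rangle\phi(\|y\|)$. It is therefore $C^2$, smooth off the spheres of odd integer radius, and has bounded first and second derivatives. The first two identities are immediate. By (3), it remains to bound $\|\nabla^3E_\vartheta\|$ from above off those spheres.

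Rotate so that the point is $re_1$ and $\vartheta=\vartheta_1e_1+\vartheta_2e_2$, omitting the second term if $N=1$. Write $y=(y_1,y')$. Near this point,

$$E_\vartheta(y)=\vartheta_1\Big[\phi(y_1)+\tfrac12p'(y_1)\|y'\|^2\Big]+\vartheta_2y_2\Big[p(y_1)+\frac{p'(y_1)}{2y_1}\|y'\|^2\Big]+O(\|y'\|^4).$$

Up to permutation of the indices, the third derivative at $re_1$ consists of:

- the entry $\vartheta_1\phi'''(r)$ at $(1,1,1)$;
- the entries $\vartheta_1p''(r)$ at $(1,j,j)$, for $j\ge2$;
- the entry $\vartheta_2p''(r)$ at $(1,1,2)$;
- the tensor $(p'(r)/r)\,S(\vartheta_2e_2)$ in the $N-1$ variables $y'$.

All other entries vanish. Using (3) in dimension $N-1$, we obtain

$$\|\nabla^3E_\vartheta\|^2=\vartheta_1^2\big[(\phi''')^2+3(N-1)(p'')^2\big]+\vartheta_2^2\big[3(p'')^2+3(N+1)(p'/r)^2\big].$$

Since $p(r)=\int_0^1\phi'(tr)\,dt$, we have $p''(r)=\int_0^1t^2\phi'''(tr)\,dt$, and so $|p''|\le1$. As $p'(0)=0$, also $|p'(r)|\le r$. Both brackets are thus at most $3(N+2)$. ∎

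We next turn a guarantee into a lower bound on the information that a procedure must collect. For $\nu\ge2$ and $v>0$, let $\pi_{\nu,v}$ be the density on $\mathbb R^N$ proportional to

$$(1-\|\vartheta\|^2/\tau^2)_+^\nu,\qquad\tau^2=v\Big(1+\frac{2\nu+2}N\Big).\tag{4}$$

Then $\|\vartheta\|^2/\tau^2$ has the $\mathrm{Beta}(N/2,\nu+1)$ law, so $\mathbb E\|\vartheta\|^2=v$. Let $\theta=(\theta^1,\theta^2)$ consist of two independent draws from $\pi_{\nu,v}$.

Call a family $G_\theta:\mathbb R^N\to\mathbb R$ *admissible* if the following hold on the support of $\theta$:

- $G_\theta(y)$ is continuously differentiable in $\theta$ and has a Lipschitz Hessian in $y$;
- $\nabla_\theta G_\theta$, $\nabla G_\theta$, $\nabla^2G_\theta$ and $L(G_\theta)$ are bounded uniformly in $\theta$ and $y$;
- $\nabla G_\theta(0)=\gamma_1\theta^1+\gamma_2\theta^2$ for two constants $\gamma_1,\gamma_2$.

Given such a family and a pair $(a,b)$, define

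$$h_n=\sqrt{N/b}\;n^{-1/6},\qquad f_{\theta,n}(x)=\frac\lambda2\|x\|^2+\frac{N\sigma}{\sqrt n}\,G_\theta(x/h_n),\qquad\lambda=\frac{\mu+M}2.\tag{5}$$

Put $\ell^2=\mathbb EL(G_\theta)^2/(3(N+2))$. For $c\in\mathbb R^2$, put $D_c=c_1\nabla_{\theta^1}+c_2\nabla_{\theta^2}$.

**Lemma 4 (Information required by a guarantee).** Assume (A3). Let $G_\theta$ be admissible and let $(a,b)$ have index $\rho$. There is an $\bar L$ such that the following holds for any sequence of procedures that guarantees $(a,b)$ on $\mathcal F_{\bar L}$. Fix $t\in(0,1]$ and $c\in\mathbb R^2$, and run the procedure with budget $\lfloor tn\rfloor$ on $f_{\theta,n}$. Then, as $n\to\infty$,

$$\frac1n\sum_{j\le tn}\mathbb E\|D_cG_\theta(X_j/h_n)\|^2\ \ge\ \frac{t^{2/3}(c_1\gamma_1+c_2\gamma_2)^2}{1+\rho^2\ell^2/4}-\frac\nu{\nu-1}\cdot\frac{\|c\|^2}v-o(1).$$

The expectation includes the draw of $\theta$.

*Proof.* See Appendix B. ∎

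**Theorem 1 (Exact frontier).** Assume (A1)–(A3). For every $N\ge1$, a pair $a,b>0$ is attainable if and only if $\rho(a,b)\ge1$, that is,

$$ab^2\ge\frac{N^2}{12(N+2)}.$$

*Proof.* Section 2.2 attains every pair of index $1$, and increasing $a$ preserves a guarantee.

Conversely, let $(a,b)$ be attainable with index $\rho$. Take $G_\theta=E_{\theta^1}$ and $v=2$. By Lemma 3, this family is admissible with $\gamma_1=3/2$ and $\ell^2=2$. Lemma 4 with $t=1$ and $c=(1,0)$ gives

$$\frac1n\sum_{j\le n}\mathbb E\,\phi(\|X_j\|/h_n)^2\ \ge\ \frac9{4+2\rho^2}-\frac\nu{2(\nu-1)}-o(1).\tag{6}$$

The left side is at most $1$. Letting $n\to\infty$ and then $\nu\to\infty$ yields $9/(4+2\rho^2)\le3/2$, which is $\rho\ge1$. ∎

**Remark 1 (Smooth objectives).** Convolving $E_\vartheta$ with a narrow, smooth, radial probability density preserves the bounds on $L(E_\vartheta)$ and $\sup_y\|\nabla_\vartheta E_\vartheta\|$. It changes $\gamma_1$ arbitrarily little. Theorem 1 therefore remains true when only $C^\infty$ objectives are admitted.

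**Remark 2 (Scope).** The hard objectives have Hessians close to $\lambda I$. For ill-conditioned Hessians, bounds of a different form from (2) can be smaller; see [10] for the error in function value.

### 2.4 (Asymptotic) convergence rates

We use the tuning of [1, Section 3.3], with step-sizes $1/k$ and perturbation constants $\delta_0k^{-1/6}$. Let $q$ be the number of measurements per iteration. Scale the i.i.d. coordinates of the perturbation $d$ to unit variance, and let $\kappa\ge1$ be their fourth moment. Thus $(q,\kappa)=(4,1)$ for 2SPSA and $(3,1.8)$ for uniform 2RDSA. For perturbations with values $-1$ and $1+\epsilon$, we have $q=3$ and $\kappa=1+\epsilon^2/(1+\epsilon)$.

For $f\in C^3$, the AMSE of [1], [5], normalized by the number of measurements, is

$$q^{2/3}\Big(\frac94\delta_0^4\|H^{-1}T\|^2+\frac{3\sigma^2}{8\delta_0^2}\operatorname{tr}(H^{-2})\Big).\tag{7}$$

Here $T=\frac16\mathbb E\big[d\,\nabla^3f(x^*)[d,d,d]\big]$ is the leading bias of the gradient estimate, so that

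$$T_l=\frac16\Big[\kappa\,\nabla^3_{lll}f(x^*)+3\sum_{i\ne l}\nabla^3_{iil}f(x^*)\Big].$$

In [1], $\kappa$ multiplies the whole bracket. Since $\mathbb E\,d_i^2d_l^2=1$ for $i\ne l$, it belongs to the first term only. The two versions agree at $\kappa=1$, and the printed one would only increase the index below.

**Proposition 1 (Index of 2RDSA and 2SPSA).** Expression (7) is at most $a\|H^{-1}\|_{\rm op}^2L(f)^2+b\sigma^2\operatorname{tr}(H^{-2})$ for all $C^3$ functions in $\bigcup_{\bar L}\mathcal F_{\bar L}$ if and only if

$$a\ge\frac{q^{2/3}\delta_0^4(\kappa^2+3N-3)}{16}\qquad\text{and}\qquad b\ge\frac{3q^{2/3}}{8\delta_0^2}.$$

For every $\delta_0$, the smallest such pair has index

$$\frac{9q}{16}\sqrt{\frac{(\kappa^2+3N-3)(N+2)}{3N^2}}\ \ge\ \frac{9q}{16}.$$

*Proof.* For a unit vector $\vartheta$, let $A=\mathbb E[\langle\vartheta,d\rangle\,d\otimes d\otimes d]$. Its entries are $\kappa\vartheta_l$ at $(l,l,l)$, $\vartheta_l$ at the permutations of $(i,i,l)$ with $i\ne l$, and zero elsewhere. So $\|A\|^2=\kappa^2+3N-3$. As $\langle\vartheta,T\rangle=\langle\nabla^3f(x^*),A\rangle/6$, we get $\|T\|\le\|A\|L(f)/6$. This proves sufficiency.

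A quadratic objective shows that the condition on $b$ is necessary. For the condition on $a$, let $\psi$ be smooth with values in $[0,1]$, equal to $1$ on $(-\infty,-1]$ and to $0$ on $[0,\infty)$. For $C,\varepsilon,r>0$, take

$$f(x)=\frac\lambda2\|x\|^2+\frac C6A[x,x,x]\,\psi\big(\varepsilon\ln(\|x\|/r)\big).$$

For $1\le i\le3$, the $i$th derivative of the cutoff is $O(\varepsilon\|x\|^{-i})$. Hence $L(f)\le(1+O(\varepsilon))C\|A\|$. For small $r$, (A2) holds with $x^*=0$ and $H=\lambda I$, and $\|T\|\ge C\|A\|^2/6$. Let $C\to\infty$ and then $\varepsilon\to0$.

The index follows by substitution, and the last inequality from $(3N-2)(N+2)\ge3N^2$. ∎

**Comparing with 2SPSA.** If $(a,b)$ has index $\rho$, then $\rho^{-2/3}(a,b)$ has index $1$. By Theorem 1, the error bound given by $(a,b)$ at budget $n$ can be guaranteed with $n/\rho$ measurements, and with no smaller fraction of $n$. Taking $(q,\kappa)=(4,1)$ gives the factor stated in the introduction.

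## 3 Procedures with an unknown budget

A sequence of procedures is *horizon-free* if the rule that chooses $X_1,X_2,\dots$ is the same for all budgets. The output $\hat x_n$ may be any function of the seed and the first $n$ measurements.

A horizon-free procedure has *preset perturbation sizes* if there are random variables $R_j\ge0$, determined by the seed alone, such that

$$\sup_{f\in\mathcal F_{\bar L}}\frac1n\sum_{j\le n}\mathbb E\min\Big\{1,\ n^{1/6}\big|\|X_j-x^*\|-R_j\big|\Big\}\to0.\tag{8}$$

This holds for any RDSA or SPSA recursion with deterministic perturbation constants whose iterates satisfy (2). One takes $R_j$ to be the length of the perturbation in measurement $j$.

Let $\rho_N^{\rm free}$ be the infimum of the indices attainable by horizon-free procedures. Let $\rho_N^{\rm pre}$ be the same infimum under (8).

### 3.1 Weighted Newton scheme

For $c>0$, put $s_c(t)=ct^{-1/3}$ and $F(c)=\int_0^1s_c(1-s_c)_+^2\,dt$. Then $F(c)=0$ for $c\ge1$, and

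$$F(c)=\tfrac32c-6c^2+\tfrac92c^3-3c^3\ln c\qquad(0<c<1).$$

The maximum is at $c_*\approx0.2285$. Define

$$\rho_*=\frac4{27F(c_*)}=1.0893\ldots$$

We run the scheme of Section 2.2 with $r_k^2=h^2c_*(2k)^{-1/3}$. Whenever $k$ is a power of two, a new pilot of size $\lceil k^{4/5}\rceil$ precedes iteration $k$. The output uses

$$s=s_{c_*},\qquad w=s(1-s)_+/Z,\qquad Z=\int_0^1s(1-s)_+\,dt.$$

These weights are of the type found in [18] for approximately linear models. Reweighting of stochastic approximation runs has been studied in [12], [19].

### 3.2 Main results

**Theorem 2 (Price of an unknown budget).** Assume (A1)–(A3).

1. For every $N$, $\ \rho_N^{\rm free}\le\rho_N^{\rm pre}\le\rho_*$.
2. For every $N$, $\ \rho_N^{\rm free}>1$.
3. $\liminf_{N\to\infty}\rho_N^{\rm free}\ge1.027$. Together with part 2, this gives $\inf_N\rho_N^{\rm free}>1$.
4. $\lim_{N\to\infty}\rho_N^{\rm pre}=\rho_*$.

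Parts 3 and 4 need a wider supply of hard objectives. For a function $W$ on $[0,\infty)$, write

$$I_n(t,W)=\frac1n\sum_{j\le tn}\mathbb E\big[s_jW(s_j)^2\big],\qquad s_j=\|X_j\|^2/h_n^2.$$

**Lemma 5 (Two profiles in high dimension).** Assume (A3). Let $P_1,P_2\ge0$ be compactly supported Lipschitz functions on $[0,\infty)$ with $|P_1'|+|P_2'|\le1/2$ almost everywhere. Let $v,\varepsilon>0$. For all sufficiently large $N$ there are $\nu$ and an admissible family with the following property.

Suppose that a horizon-free procedure guarantees a pair of index $\rho$ on the class given by Lemma 4, and run it on $f_{\theta,n}$. Then, for each $t\in(0,1]$ and $c\in[0,4]^2$, the function $W=c_1P_1+c_2P_2$ satisfies

$$\liminf_{n\to\infty}I_n(t,W)\ge\frac{t^{2/3}W(0)^2}{1+\rho^2v/4}-\frac{\|c\|^2}v-\varepsilon.$$

*Proof.* First let the $P_i$ be smooth. For $\alpha>0$, take

$$G_\theta(y)=\sum_{i=1}^2\alpha\sin(u_i)\,P_i(\|y\|^2),\qquad u_i=\langle\theta^i,y\rangle/\alpha.$$

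This family is admissible with $\gamma_i=P_i(0)$. Since $c_i,P_i\ge0$, we have $\|D_cG_\theta(y)\|\le\|y\|\,W(\|y\|^2)$.

By the chain rule, $\nabla^3G_\theta(y)=S(\omega)+Q$, where

$$\omega=\sum_{i=1}^2\big[2\cos(u_i)P_i'\,\theta^i+4\alpha\sin(u_i)P_i''\,y\big].$$

The remainder $Q$ is a sum of a fixed number of tensor products of three vectors from $\{\theta^1,\theta^2,y\}$. Its coefficients are bounded in terms of $\alpha$ and the $P_i$, and vanish outside a fixed ball. Also $\|\theta^i\|\le\tau$, and $\tau^2\to v$ as $N\to\infty$ by (4). So $\|Q\|$ is bounded independently of $N$, and $\|\omega\|\le\tau+C\alpha$ with $C$ depending only on the $P_i$. By (3),

$$\limsup_{N\to\infty}\ell\le\sqrt v+C\alpha.$$

For every $\rho$, we have $(1+\rho^2v/4)/(1+\rho^2\ell^2/4)\ge\min\{1,v/\ell^2\}$. The claim now follows from Lemma 4, by taking $\nu$ large, $\alpha$ small and then $N$ large.

In general, extend each $P_i$ by its value at $0$ to negative arguments, and mollify. This preserves nonnegativity and the derivative constraint. It changes $W(0)$ and the function $sW(s)^2$ by a uniformly small amount, which is absorbed in $\varepsilon$. ∎

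*Proof of Theorem 2.*

**Part 1.** The pilots in Section 3.1 take $O(n^{4/5}\log n)$ of the first $n$ measurements, so Lemma 2 applies with $t_0=c_*^3$. The equation $c_*F'(c_*)=0$ reads

$$\int_0^1s(1-s)_+(1-3s)\,dt=0.$$

Thus $B=1/3$ and $F(c_*)=Z(1-B)=2Z/3$. It follows that $V=F(c_*)/Z^2=4/(9F(c_*))$, and the index is $BV=\rho_*$.

The distance from $x^*$ to a point measured in iteration $k$ differs from $r_k$ by at most $\|z_k-x^*\|$. By (9) in Appendix A, this has mean $O(k^{-4/15})$. Since $4/15>1/6$, condition (8) holds.

**Part 2.** The idea is that optimality at budgets $n$ and $64n$ requires incompatible measurement points. Suppose that horizon-free procedures attain a pair of index $\rho$. Fix $\nu$, take the family from the proof of Theorem 1, and take a procedure for the corresponding $\bar L$. Put

$$U_n=\frac1n\sum_{j\le n}\big[1-\phi(\|X_j\|/h_n)^2\big]\ge0.$$

Let $\overline{\mathbb P}_n$ be the law of the seed and the first $n$ measurements under $f_{\theta,n}$, averaged over $\theta$. By (6),

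$$\limsup_n\overline{\mathbb E}_nU_n\le\frac32-\frac9{4+2\rho^2}+\frac1{2(\nu-1)}.$$

Let $\mathbb P_0$ be the law under $f_0(x)=\lambda\|x\|^2/2$, which does not depend on $n$. We have $|f_{\theta,n}-f_0|\le N\sigma\|\theta^1\|/\sqrt n$. By convexity and the chain rule for relative entropy, on the first $n$ measurements,

$$\mathrm{KL}(\mathbb P_0\,\|\,\overline{\mathbb P}_n)\le\tfrac12N^2\,\mathbb E\|\theta^1\|^2=N^2.$$

The numbers $r$ and $2r$ cannot both be odd integers. By continuity and periodicity, $2-\phi(r)^2-\phi(2r)^2\ge c_0$ for all $r$ and some $c_0>0$. Since $h_{64n}=h_n/2$, every run satisfies $U_n+64U_{64n}\ge c_0$. Hence, for some $m\in\{n,64n\}$, the event $\mathcal E=\{U_m\ge c_0/65\}$ has $\mathbb P_0(\mathcal E)\ge1/2$.

The data processing inequality gives $N^2\ge\frac12\ln(1/\overline{\mathbb P}_m(\mathcal E))-\ln2$. So $\overline{\mathbb E}_mU_m\ge c_0e^{-2N^2}/260$ for infinitely many $m$. Letting $\nu\to\infty$, we obtain

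$$\frac32-\frac9{4+2\rho^2}\ge\frac{c_0e^{-2N^2}}{260}.$$

The left side is continuous, increasing and zero at $\rho=1$. Therefore $\rho_N^{\rm free}>1$.

**Part 3.** Apply Lemma 5 with $v=2$ and

$$P_1(s)=\tfrac12(3-s)_+,\qquad P_2(s)=\min\big\{9,\tfrac12(21-s)_+\big\}.$$

Let $W=4P_1+P_2$, so that $W(0)=15$, and put $y=1+\rho^2/2$. For the same random objective and the same run,

$$\liminf_nI_n(1,P_1)\ge\frac9{4y}-\frac12-\varepsilon,\qquad\liminf_nI_n(\tfrac18,W)\ge\frac{225}{4y}-\frac{17}2-\varepsilon.$$

For all $s\ge0$, we have

$$sP_1(s)^2\le1,\qquad sW(s)^2+152\,sP_1(s)^2\le345.$$

The first expression is largest at $s=1$. On $[0,3]$, the second equals $567s-288s^2+42s^3$, whose maximum, at $s=(32-\sqrt{142})/14$, is below $344.8$. For $s\ge3$, it equals $s(21-s)_+^2/4\le343$.

Use the second bound for $j\le n/8$ and the first for the remaining $j$:

$$I_n(\tfrac18,W)+152\,I_n(1,P_1)\le\frac{345+7\cdot152}8+o(1).$$

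Combining the three estimates gives $398.25/y\le260.625+153\varepsilon$. Since $\varepsilon$ is arbitrary and $398.25/260.625>1.528$, we get $\liminf_N(\rho_N^{\rm free})^2\ge1.056>1.027^2$.

**Part 4.** Apply Lemma 5 with $P_1(s)=(3\rho_*-s)_+/2$, $P_2=0$ and $v=2/\rho_*^2$. For large $N$,

$$\liminf_nI_n(1,P_1)\ge\rho_*^2\Big(\frac9{4+2(\rho/\rho_*)^2}-\frac12\Big)-\varepsilon.$$

We show that (8) forces the left side to be at most $\rho_*^2$. Since $\varepsilon$ is arbitrary, this gives $\liminf_N\rho_N^{\rm pre}\ge\rho_*$, and part 1 completes the proof.

Let $\chi(s)=sP_1(s)^2$. By the definitions of $F$ and $\rho_*$,

$$\sup_{c\ge0}\int_0^1\chi(ct^{-1/3})\,dt=\tfrac14(3\rho_*)^3F(c_*)=\rho_*^2.$$

Put $V_j=bR_j^2/N$, and for real $x\ge1$ let

$$J(x)=\frac1x\sum_{j\le x}\mathbb E\chi(V_jx^{1/3}).$$

The function $r\mapsto\chi(r^2)$ is Lipschitz with compact support. The minimizer of $f_{\theta,n}$ is $O(n^{-1/3})$, as shown in Appendix B. So (8) gives $I_n(1,P_1)-J(n)\to0$. The same properties of $\chi$ give $J(x)-J(\lfloor x\rfloor)\to0$. Substituting $x=j/t$,

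$$\int_1^XJ(x)\frac{dx}x\le\sum_{j\le X}\mathbb E\int_j^\infty\chi(V_jx^{1/3})\frac{dx}{x^2}=\sum_{j\le X}\frac1j\,\mathbb E\int_0^1\chi(V_jj^{1/3}t^{-1/3})\,dt\le\rho_*^2(1+\ln X).$$

Hence $\liminf_{x\to\infty}J(x)\le\rho_*^2$, as required. ∎

## 4 Conclusions

Under (A1)–(A3), we found all attainable guarantees of the form (2) in every dimension. They are attained by spherical perturbations of one fixed size, with a vanishing share of the measurements spent on the Hessian. By Proposition 1, the index of 2RDSA is a product of three factors: $3/2$ for the third measurement, $9/8$ for the gain sequences, and a factor for the perturbation law that tends to $1$ as $N\to\infty$. An unknown budget carries a small cost that no procedure avoids.

Two questions remain open. First, we have not determined $\rho_N^{\rm free}$, whose limit points lie between $1.027$ and $\rho_*$. A value below $\rho_*$ in high dimension would require perturbation sizes chosen from the data. Second, Theorem 1 concerns bounds that hold for all values of $L(f)$ at once. It does not give the worst-case constant over a single class $\mathcal F_{\bar L}$ in a fixed dimension.

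## Appendix

### A Proof of Lemma 2

All estimates are uniform over $\mathcal F_{\bar L}$. Write $\|\cdot\|_p$ for the $L^p$ norm of a random vector or matrix.

**The pilot.** The map $z\mapsto z-\nabla f(z)/M$ is a contraction with factor $1-\mu/M$. With $\delta=m^{-1/6}$, each averaged central difference has bias $O(\delta^2)$ and Gaussian noise of order $m^{-1/2}\delta^{-1}$. Both are $O(m^{-1/3})$. Summing a geometric series gives $\|z-x^*\|_4\le R/(2m)+O(m^{-1/3})$.

Central second differences are exact for quadratics, so their bias is $O(\delta)$. Their noise has order $m^{-1/2}\delta^{-2}$. Also $\|\nabla^2f(z)-H\|\le\bar L\|z-x^*\|$, and the projection does not increase the distance to $H$. Therefore

$$\|z-x^*\|_4=O(m^{-1/3}),\qquad\|\widehat H-H\|_4=O(m^{-1/6}).\tag{9}$$

Since $\widehat H,H\succeq\mu I$, the second bound also holds for $\widehat H^{-1}-H^{-1}$.

**The conditional mean.** Let $\mathcal G$ be generated by all the pilots. Given $\mathcal G$, the $\zeta_k$ are independent. Let $e_k=z_k-x^*$, and let $\beta_k$ be the conditional bias of the gradient estimate. Then

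$$\mathbb E[\zeta_k-x^*\mid\mathcal G]=-H^{-1}\beta_k+(H^{-1}-\widehat H_k^{-1})\beta_k+\widehat H_k^{-1}(\widehat H_k-H)e_k+\widehat H_k^{-1}\big(He_k-\nabla f(z_k)\big).$$

Consider $k\ge t_0K$, with pilot size $m$. By Lemma 1, $\beta_k=O(n^{-1/3})$, and $\|He_k-\nabla f(z_k)\|\le\bar L\|e_k\|^2/2$. By (9), the last three terms have $L^2$ norm

$$O(m^{-1/6}n^{-1/3}+m^{-1/2}+m^{-2/3})=O(n^{-2/5}).$$

Riemann sums give $\sum_kw_kr_k^2=(B+o(1))h^2n^{-1/3}$. Applying Lemma 1 to the first term,

$$n^{1/3}\big\|\mathbb E[\hat x_n-x^*\mid\mathcal G]\big\|_2\le\frac{\|H^{-1}\|_{\rm op}\,L(f)\,h^2B}{\sqrt{12(N+2)}}+o(1).$$

**The conditional variance.** The measurement noise contributes the covariance $N\sigma^2I/(2r_k^2)$ to the gradient estimate. It is uncorrelated with the noise-free part, whose norm is at most $NM(\|e_k\|+r_k)$. By (9),

$$\mathbb E\operatorname{tr}\operatorname{Cov}(\zeta_k\mid\mathcal G)\le\frac{N\sigma^2}{2r_k^2}\big(\operatorname{tr}(H^{-2})+o(1)\big)+O(1).$$

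Finally, $\sum_kw_k^2=O(1/n)$ and $\sum_kw_k^2/(2r_k^2)=(V+o(1))h^{-2}n^{-2/3}$. Adding the squared conditional mean and the conditional variance gives (2). ∎

### B Proof of Lemma 4

**Upper bound from the guarantee.** The estimates in this step are uniform in $\theta$. By (5),

$$\nabla^2f_{\theta,n}=\lambda I+O(n^{-1/6}),\qquad L(f_{\theta,n})^2=\sigma^2b^3L(G_\theta)^2/N.$$

Put $\eta_n=N\sigma/(\lambda\sqrt n\,h_n)$, so that $\eta_n^2=Nb\sigma^2\lambda^{-2}n^{-2/3}$. The minimizer solves $x^*=-\eta_n\nabla G_\theta(x^*/h_n)$. Hence $x^*=O(n^{-1/3})$, $x^*/h_n\to0$, and

$$-x^*/\eta_n=\gamma(\theta)+o(1),\qquad\gamma(\theta):=\gamma_1\theta^1+\gamma_2\theta^2.$$

In particular, one class $\mathcal F_{\bar L}$ contains all the $f_{\theta,n}$ for large $n$. By the definition of the index,

$$aL(f_{\theta,n})^2=Nb\sigma^2\,\frac{\rho^2L(G_\theta)^2}{12(N+2)}.$$

Let $\hat\gamma=-\hat x_{\lfloor tn\rfloor}/\eta_n$. Apply (2) at budget $\lfloor tn\rfloor$ and average over $\theta$ to get

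$$\mathbb E\|\hat\gamma-\gamma(\theta)\|^2\le t^{-2/3}(1+\rho^2\ell^2/4)+o(1).\tag{10}$$

**Information in the prior.** If $\beta$ has the $\mathrm{Beta}(N/2,\nu+1)$ law, then

$$\mathbb E\frac\beta{(1-\beta)^2}=\frac{N(N+2\nu)}{4\nu(\nu-1)}.$$

With $\tau$ as in (4), it follows that

$$\mathbb E\|\nabla\ln\pi_{\nu,v}\|^2=\frac{4\nu^2}{\tau^2}\,\mathbb E\frac\beta{(1-\beta)^2}=\frac\nu{\nu-1}\cdot\frac{N(N+2\nu)}{\tau^2}\le\frac\nu{\nu-1}\cdot\frac{N^2}v.$$

**The van Trees argument.** Given the seed, let $\Pi$ be the joint density of $\theta$ and the measurements. The rule that selects $X_j$ does not involve $\theta$, so

$$D_c\ln\Pi=\sum_{i=1}^2c_i\nabla\ln\pi_{\nu,v}(\theta^i)+\frac N{\sigma\sqrt n}\sum_{j\le tn}\xi_j\,D_cG_\theta(X_j/h_n).$$

The two prior scores are independent and centered. Each $\xi_j$ is centered and independent of $\theta$, the seed and the past. All the summands are therefore orthogonal, and

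$$\mathbb E\|D_c\ln\Pi\|^2\le N^2\Big(\frac\nu{\nu-1}\cdot\frac{\|c\|^2}v+\frac1n\sum_{j\le tn}\mathbb E\|D_cG_\theta(X_j/h_n)\|^2\Big).\tag{11}$$

The prior vanishes on the boundary of its support. Integration by parts in $\theta$ gives

$$\mathbb E\big\langle\hat\gamma-\gamma(\theta),\,D_c\ln\Pi\big\rangle=N(c_1\gamma_1+c_2\gamma_2),$$

where integrability follows from (10) and (11). Applying the Cauchy–Schwarz inequality with (10) and (11) proves the lemma. ∎
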